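# Exploration After the Burn-In: Exact Error Control and Optimal Sample Complexity under Weak Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

Cho and Kallus (2026) showed that best arm identification (BAI) with contexts and an unknown outcome bound can match the sample complexity of Gaussian BAI, if error control is required only as a burn-in time grows. Their error guarantee and their sample complexity bound hold in different limits, and no lower bound accompanies them. We give an algorithm for which both guarantees hold together, assuming only finite variances. Its error probability is at most $\alpha$, with no asymptotic remainder, once the burn-in exceeds a gap-free multiple of $\log(1/\alpha)$. A burn-in of this order is necessary. Our sample complexity bound lets the confidence level and the gaps vary jointly, recovers the constant of Cho and Kallus, and has matching lower bounds under weak signals. At a fixed confidence level, a different constant is optimal. For unit-variance arms whose gaps shrink proportionally, the algorithm uses about $8D^{-2}\log\log(1/D)$ samples, where $D$ is the *largest* gap.

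## 1 Introduction

An experimenter comparing several treatments wants to stop as soon as the best one can be named with error probability at most $\alpha$. In many applications the differences between treatments are small, each unit comes with covariates, and the outcome has no natural bound. BAI methods with exact optimal constants typically require a parametric family or a known moment bound.

Cho and Kallus (2026) avoid this requirement by forbidding the algorithm to stop before a burn-in time $t_0$. Write $L=\log(1/\alpha)$ and let $\tau$ be the number of samples. Their main result, Theorem 4, fixes an instance with bounded outcomes, assumes consistent nuisance estimates, and lets $\alpha\to0$ with $t_0=o(L)$. It bounds the limit of $\mathbb E\tau/L$ through a semiparametric constant $\Gamma_{\rm arm}$, which is at most the constant $\Gamma_{\rm G}$ of Gaussian BAI with known variances.

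This leaves three issues open. First, their error guarantee sends $t_0\to\infty$ with $\alpha$ and the instance fixed, so it does not give error $\alpha$ in the regime of the sample complexity bound. Second, no positive constant is optimal under that guarantee: sampling uniformly until $t_0$ and returning the empirical leader satisfies it. Third, a fixed instance does not capture the weak signals that motivate the framework. We address all three.

**Contributions.**

- *Exact Error Control.* Our algorithm errs with probability at most $\alpha$ whenever $t_0\ge CL$. The factor $C$ depends only on the outcome tails and a slack parameter (Theorem 1).
- *Sample Complexity at Every Confidence Level.* Our main result, Theorem 2, bounds $\mathbb E\tau$ while $\alpha$, $t_0$ and the instance vary together. It gives the expectation bound of Cho and Kallus without bounded outcomes or assumptions on nuisance estimates. For fixed $\alpha$ it gives a new constant $\Gamma_{\rm tie}\le\Gamma_{\rm arm}$.
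- *Matching Lower Bounds.* Under weak signals, both constants and the transition between them are optimal (Theorems 3 and 4). So is the order of the burn-in (Theorem 5).

**Outline.** Section 2 states the model. Section 3 gives the stopping rule and its error guarantee. Section 4 gives the sampling rule and the main theorem. Section 5 contains the lower bounds, and Section 6 concludes. All proofs are in the appendix.

### 1.1 Related Works

**Best Arm Identification.** Optimal constants for a fixed instance and $\alpha\to0$ are known for exponential families (Garivier and Kaufmann, 2016), Gaussian arms with unknown variances (Jourdan et al., 2023), known moment bounds (Agrawal et al., 2020), and parametric contextual models (Kato and Ariu, 2021). Without a known tail restriction, $O(L)$ samples cannot ensure error $\alpha$ (Glynn and Juneja, 2015). The closest work is Cho and Kallus (2026), from whom we take the model, the burn-in formulation and the signal-to-noise objective.

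**The Iterated Logarithm.** Farrell (1964) showed that adapting to an unknown gap $\Delta$ costs order $\Delta^{-2}\log\log(1/\Delta)$ samples. This term, with $\Delta$ the smallest gap, appears in the multi-armed bounds of Chen and Li (2015) and Chen et al. (2017), and in recent work on the gap-entropy conjecture (Aronow et al., 2026; Yao et al., 2026). Those bounds assume a known noise scale and hold up to constant factors, uniformly in the number of arms. We fix the number of arms and find the exact coefficient.

**Asymptotic Anytime-Valid Inference.** Burn-in guarantees for sequential tests are developed by Waudby-Smith et al. (2024) and by Bibaut et al. (2022), who also study rejection times. Waudby-Smith et al. (2023) and Chugg et al. (2026) give distribution-uniform versions. Fan et al. (2016) give asymptotically valid selection procedures.

**Techniques.** Separating exploration from verification follows Karnin (2016), and the scores are those of Robins et al. (1994). Lemma 1 combines an inequality of Delyon (2009), a monotone transformation as in Catoni (2012), and Hoeffding's (1963) argument for U-statistics. The lower bounds use the change of measure of Kaufmann et al. (2016), the average propensity (Armstrong, 2022; Li and Simchi-Levi, 2026), and the stopping-window argument of Farrell (1964) and Chen and Li (2015).

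## 2 Problem Formulation

### 2.1 Modeling Assumptions

There are $K\ge2$ arms, with $K$ fixed. At time $t$ the learner sees an independent context $X_t\sim P_X$, chooses an arm $A_t$, and observes $Y_t\sim P_{Y|A_t,X_t}$. Let $P^b$ be the law of $(X,Y)$ when arm $b$ is pulled, and $\mathbb E_b$ its expectation. Arm $b$ has mean $\mu(b)$ and variance $\sigma^2(b)$. Its conditional mean and variance are $g(x,b)$ and $v(x,b)$.

Every instance in this paper has finite second moments. Its *tail function*
$$h_P(M)=\max_b\mathbb E_b\big[Y^2\mathbf 1\{|Y|>M\}\big]$$
therefore tends to zero. Let $D=\max_b\mu(b)-\min_b\mu(b)$. The sample complexity results use two further assumptions.

**Assumption 1 (Unique Optimal Arm).** One arm $a^*$ has the largest mean. We put $\Delta_a=\mu(a^*)-\mu(a)$ and $\Delta=\min_{a\ne a^*}\Delta_a$.

**Assumption 2 (Nondegenerate Variances).** $\mathbb E\,v(X,b)>0$ for every $b$.

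The context space has a countably generated $\sigma$-field. Fix nested partitions $\mathcal C_1,\mathcal C_2,\dots$ that generate it, with $|\mathcal C_j|\le j$. To describe weak signals we let the instance vary.

**Definition 1 (Regular Sequence).** A sequence of instances $(P_\nu)$ is *regular* if:

- (R1) $\sup_\nu h_{P_\nu}(M)\to0$ as $M\to\infty$;
- (R2) $\mathbb E\,v(X,b)$ is bounded away from zero, uniformly in $\nu$ and $b$;
- (R3) whenever $j_\nu\to\infty$, we have $\|g-\mathbb E[g\mid\mathcal C_{j_\nu}]\|_{L_2}+\|v-\mathbb E[v\mid\mathcal C_{j_\nu}]\|_{L_1}\to0$ for each arm, with all terms computed under $P_\nu$.

By martingale convergence, every constant sequence satisfying Assumption 2 is regular. Without contexts, (R3) is automatic. We usually suppress the index $\nu$.

### 2.2 Best Arm Identification

An algorithm, possibly randomized, stops at time $\tau$ and returns an arm $\hat a$. It has burn-in $t_0$ if $\tau\ge t_0$. Throughout, $\alpha\le1/3$ and $t_0\ge2$ is an integer.

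**Definition 2 ($\alpha$-Correctness on a Class).** An algorithm is *$\alpha$-correct on* $\mathcal P$ if, for every $P\in\mathcal P$,
$$P\big(\tau<\infty,\ \mu(\hat a)<\max_b\mu(b)\big)\le\alpha,\tag{1}$$
and $\tau<\infty$ almost surely whenever $P$ satisfies Assumption 1.

Our main lower bounds require correctness only on the neighborhood
$$\mathcal N(P)=\{Q:\ \tfrac12\le dQ^b/dP^b\le2\text{ for all }b\}.$$
Note that $h_Q\le2h_P$ for every $Q\in\mathcal N(P)$.

## 3 Exploration with Verified Plans

### 3.1 Constructing the Tests

The algorithm takes $\alpha$, $t_0$ and a slack $\eta\in(0,1/K]$. Round $k=0,1,\dots$ has budget $B_k=2^kt_0$. A *plan* for round $k$ consists of:

- an integer $N$ with $\max\{t_0,\eta B_k\}\le N\le B_k$;
- a sampling policy $\pi(x,b)\ge\eta$ and a regression function with $|f(x,b)|\le1/\eta$;
- a proposed covariance bound $W\succeq\eta I$ and a proposed bound $\bar D\ge0$ on $D$;
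- a candidate arm $\hat a$ and a unit vector $w_0\perp\mathbf 1$.

An observation drawn under $\pi$ gives the score vector
$$\phi(b)=f(X,b)+\frac{\mathbf 1\{A=b\}\,(Y-f(X,b))}{\pi(X,b)},\qquad b\in[K],$$
whose mean is $\mu$. Put $\ell(y)=\log\log(e+y)$ and $\|w\|_W^2=w^\top Ww$, and define
$$
\begin{aligned}
x_{\rm tie}&=L+\log(10/\eta)+(1+\eta)\,\ell(B_k/t_0),\\
x_{\rm arm}&=L+\log(10/\eta)+(1+\eta)\,\ell\big(B_k\min\{\bar D^2,1/t_0\}\big),\\
r(w,x)&=(1+\eta)\,\|w\|_W\sqrt{2x/N}.
\end{aligned}
$$

**Algorithm 1 (Plan and Verify).** For $k=0,1,\dots$:

1. A planner takes finitely many samples and either skips the round or returns a plan.
2. Draw $N$ fresh observations under $\pi$. Let $\bar\phi$ and $\hat S$ be the sample mean and sample covariance (with divisor $N-1$) of their scores.
3. Stop and return $\hat a$ if all four checks pass:
   - (C1) $\hat S\preceq W$;
   - (C2) $\bar\phi(\hat a)-\bar\phi(b)\ge r(e_{\hat a}-e_b,x_{\rm arm})$ for all $b\ne\hat a$;
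   - (C3) $w_0^\top\bar\phi\ge(1+\eta)\,r(w_0,x_{\rm tie})$;
   - (C4) $\bar\phi(a)-\bar\phi(b)+r(e_a-e_b,x_{\rm tie})\le\bar D$ for all $a\ne b$.

Check (C1) replaces a known variance bound. Checks (C3) and (C4) locate the scale of the means, and they pay for the union bound over rounds. Once the scale is located, the harder comparisons in (C2) can use the smaller threshold $x_{\rm arm}$.

### 3.2 Theoretical Guarantees

**Lemma 1 (Deviations with a Verified Variance).** Fix a plan, $w\ne0$ and $x\ge1$. Let $M\ge1$ satisfy $h_P(M)\le\eta^4/64$, and suppose $N\ge1000\,\eta^{-7}M^2x$. Then
$$P\big(\hat S\preceq W,\ w^\top(\bar\phi-\mu)\ge r(w,x)\big)\le e^{-x}.$$

**Theorem 1 (Exact Error Control).** Let $M\ge1$ and
$$t_0\ge3000\,\eta^{-8}M^2\log(1/\alpha).$$
For any planner, Algorithm 1 has burn-in $t_0$ and satisfies (1) for every instance with $h_P(M)\le\eta^4/64$.

The algorithm does not take $M$ as an input, and the condition does not involve the gaps. For fixed $\alpha$ and $\eta$, any class with uniformly integrable squared outcomes is covered by one finite burn-in.

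## 4 Optimized Sampling for Exploration

### 4.1 The Complexity of an Instance

Let $\Pi$ be the set of policies bounded away from zero. For $\pi\in\Pi$, the score with $f=g$ has covariance
$$\Sigma_P(\pi)=\operatorname{diag}\Big(\mathbb E\frac{v(X,b)}{\pi(X,b)}\Big)_{b\in[K]}+\operatorname{Cov}\big(g(X,\cdot)\big).$$
For a vector $m$ with unique largest coordinate $a^*$ and a positive definite $\Sigma$, define
$$I_{\rm arm}(m,\Sigma)=\min_{a\ne a^*}\frac{(m(a^*)-m(a))^2}{2\|e_{a^*}-e_a\|_\Sigma^2},\qquad I_{\rm tie}(m,\Sigma)=\max_{0\ne w\perp\mathbf 1}\frac{(w^\top m)^2}{2\|w\|_\Sigma^2}.$$
The first measures evidence against the closest competitor. The second measures evidence against the hypothesis that *all* arms are tied. For $i\in\{\mathrm{arm},\mathrm{tie}\}$, write
$$I_i^P(\pi)=I_i(\mu,\Sigma_P(\pi)),\qquad\Gamma_i(P)=\inf_{\pi\in\Pi}1/I_i^P(\pi).$$
The Gaussian constant $\Gamma_{\rm G}$ is the infimum of $1/I_{\rm arm}(\mu,\operatorname{diag}(\sigma^2/\pi))$ over policies that ignore the context.

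**Lemma 2 (Comparison of Constants).** Under Assumptions 1 and 2, $\Gamma_{\rm tie}\le\Gamma_{\rm arm}\le\Gamma_{\rm G}$. Moreover, $\Gamma_{\rm arm}$ equals the constant obtained in the proof of Theorem 4 of Cho and Kallus (2026),
$$\inf_{\pi}\ \max_{a\ne a^*}\ \inf_{w\in\mathcal W_a,\ w^\top\mu>0}\frac{2\|w\|^2_{\Sigma_P(\pi)}}{(w^\top\mu)^2},\qquad\mathcal W_a=\operatorname{conv}\{e_b-e_a:b\ne a\}.$$
Without contexts,
$$\Gamma_{\rm tie}=\min_{a,b:\ \mu(a)\ne\mu(b)}\frac{2(\sigma(a)+\sigma(b))^2}{(\mu(a)-\mu(b))^2}.$$

Thus, without contexts, $\Gamma_{\rm tie}$ is the complexity of the *easiest* pair of arms. In general one policy must collect both kinds of evidence, which leads to
$$T(P,\alpha,t_0)=\inf_{\pi\in\Pi}\max\Big\{\frac{L_{\rm arm}}{I^P_{\rm arm}(\pi)},\frac{L_{\rm tie}}{I^P_{\rm tie}(\pi)}\Big\},$$
where
$$L_{\rm arm}=L+\ell(D^2/\Delta^2),\qquad L_{\rm tie}=L+\ell\big(1/(t_0D^2)\big).$$

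### 4.2 Planning from a Pilot Sample

Write $f_b=f(X,b)$ and $\pi_b=\pi(X,b)$. The covariance of $\phi$ has entries
$$\Sigma_P(f,\pi)_{ab}=\mathbf 1\{a=b\}\,\mathbb E_b\frac{(Y-f_b)^2}{\pi_b}+\mathbb E_a\big[f_b(Y-\tfrac12f_a)\big]+\mathbb E_b\big[f_a(Y-\tfrac12f_b)\big]-\mu(a)\mu(b).\tag{2}$$
Let $\mathcal C=\mathcal C_{\lfloor1/\eta\rfloor}$, and let $\Pi_{\mathcal C}$ be the set of policies $\pi\ge\eta$ that are constant on its cells.

**Algorithm 2 (Planner for Round $k$).**

1. Pull each arm $\lceil\eta B_k\rceil$ times. Let $\hat\mu$ be the vector of sample means, and skip the round if its maximum is tied. Set $\hat a=\arg\max\hat\mu$, $\hat D=\max\hat\mu-\min\hat\mu$ and $\bar D=\hat D/\eta$.
2. Let $f(x,b)$ be the average outcome of arm $b$ in the cell of $x$, clipped to $[-1/\eta,1/\eta]$. Use zero for an empty cell.
3. For $\pi\in\Pi_{\mathcal C}$, replace the expectations in (2) by pilot averages, project onto the positive semidefinite cone, and add $\eta I$. Call the result $W(\pi)$.
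4. Choose $\pi\in\Pi_{\mathcal C}$ to minimize $\hat T(\pi)=\max_i x_i/I_i(\hat\mu,W(\pi))$, and set $W=W(\pi)$. Let $w_0$ be the unit vector attaining $I_{\rm tie}(\hat\mu,W)$ with $w_0^\top\hat\mu>0$.
5. Set $N=\lceil\max\{t_0,\eta B_k,(1+\eta)^6\hat T(\pi)\}\rceil$. Skip the round if $N>B_k$.

Step 4 minimizes a continuous function on a compact finite-dimensional set, and we fix a measurable minimizer. From now on, Algorithm 1 uses this planner. Different rounds use disjoint data.

### 4.3 Theoretical Guarantees with Adaptive Sampling

**Lemma 3 (Termination).** Under Assumption 1, Algorithm 1 stops almost surely for every choice of $\alpha$, $t_0$ and $\eta$.

With Theorem 1, this implies asymptotic $\alpha$-correctness in the sense of Cho and Kallus. We now state our main result.

**Theorem 2 (Sample Complexity at Every Confidence Level).** Consider a regular sequence of instances satisfying Assumption 1, and let $\alpha$, $t_0$ and $\eta$ vary along it. Put $\bar T=\max\{t_0,T(P,\alpha,t_0)\}$ and $\Lambda=\Delta^2\bar T$. Suppose that $\Lambda\to\infty$, and that $\eta\to0$ slowly enough that
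$$\eta^{-p}\big\{\Lambda^{-1}+h_P(\Lambda^{1/8})\big\}\to0\quad\text{for every }p>0.\tag{3}$$
Then
$$\mathbb E_P\,\tau\le(1+o(1))\,\bar T,$$
and $P(\tau>(1+\varepsilon)\bar T)\to0$ for every $\varepsilon>0$.

By (R2), $\Lambda$ is at least a constant times $\max\{L_{\rm arm},\,L_{\rm tie}\Delta^2/D^2,\,t_0\Delta^2\}$. Hence $\Lambda\to\infty$ whenever $\alpha\to0$, or $t_0\Delta^2\to0$, or $t_0\Delta^2\to\infty$. By (R1), a slack satisfying (3) then exists.

**Corollary 1 (Fixed Instances).** Fix $P$ satisfying Assumptions 1 and 2, and let $\alpha\to0$ with $t_0=o(L)$. If $\eta\to0$ slowly enough, then
$$\limsup\mathbb E\tau/L\le\Gamma_{\rm arm}\le\Gamma_{\rm G}.$$
If the outcomes have a finite moment of some order above two, $\eta=1/\log L$ suffices.

This is the expectation bound in Theorem 4 of Cho and Kallus. It needs no bounded outcomes, no pointwise lower bound on $v$, and no assumed convergence of nuisance estimates. They also state an almost-sure bound across $\alpha$. Our sampling rule depends on $\alpha$, so we give the bound in probability instead.

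**Corollary 2 (Exact Error Control with the Optimal Constant).** Consider a regular sequence satisfying Assumption 1, with bounded $(2+\delta)$-th moments for some $\delta>0$. Let $\alpha\to0$ and $t_0/L\to\infty$, and set $\eta=1/\log\min\{L,t_0/L\}$. Then Algorithm 1 is eventually $\alpha$-correct on $\mathcal N(P)$. If also $t_0\le\Gamma_{\rm arm}L$ and $\ell(\Delta^{-2})=o(L)$, then
$$\mathbb E\tau=(1+o(1))\,\Gamma_{\rm arm}L,$$
and no algorithm that is $\alpha$-correct on $\mathcal N(P)$ has a smaller leading constant.

Here the algorithm knows neither $\delta$ nor the moment bound.

**Corollary 3 (Fixed Confidence).** Fix $\alpha$ and a vector $d$ with a unique largest coordinate. Let $P_s$ have mean vector in $sd+\mathbb R\mathbf 1$, and suppose $(P_s)$ is regular along every sequence $s\to0$. For each $\varepsilon>0$ there are $\eta$ and $t_0$ such that Algorithm 1 is $\alpha$-correct on $\mathcal N(P_s)$ for all small $s$, and
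$$\limsup_{s\to0}\frac{\mathbb E_{P_s}\tau}{\Gamma_{\rm tie}(P_s)\log\log(1/s)}\le1+\varepsilon.$$

For unit-variance arms without contexts, $\Gamma_{\rm tie}=8/D^2$, while $\Gamma_{\rm arm}\ge8/\Delta^2$. The gain over a bound of order $\Delta^{-2}\log\log(1/\Delta)$ is therefore of order $D^2/\Delta^2$, which can be arbitrarily large when $K\ge3$.

**Remark 1 (Guessing).** Let $\kappa_\alpha=1-\alpha K/(K-1)$. With probability $(1-\eta)(1-\kappa_\alpha)$, return a uniformly random arm at time $t_0$. Otherwise run Algorithm 1 at level $\eta\alpha$. If Theorem 1 applies at that level, the error is at most $(1-\eta)\alpha+\eta\alpha=\alpha$. Under the conditions of Theorem 2 with $t_0=o(T)$, this variant has $\mathbb E\tau\le(1+o(1))\kappa_\alpha T$. The factor $\kappa_\alpha$ matters only when $\alpha$ does not vanish.

## 5 Lower Bounds

Our first lower bound holds along every regular sequence with weak signals and vanishing error level.

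**Theorem 3 (Efficiency Bound).** Consider a regular sequence satisfying Assumption 1, with $\Delta\to0$ and $\alpha\to0$. Any algorithms that are $\alpha$-correct on $\mathcal N(P)$ satisfy
$$\mathbb E_P\tau\ge(1-o(1))\,\Gamma_{\rm arm}(P)\,L.$$

An iterated logarithm cannot be necessary at every instance, since an algorithm can be tuned to one scale. We show that $\kappa_\alpha T$ is necessary at almost every scale of a least favorable family.

A *direction* at $P$ is a bounded function $u(x,b,y)$ such that $\bar u(x)=\mathbb E_b[u(X,b,Y)\mid X=x]$ does not depend on $b$ and has mean zero. If $\|u\|_\infty<1$, the laws $(1+u(\cdot,b,\cdot))\,dP^b$ define an instance $P[u]$. Its mean vector is $\mu+\dot\mu(u)$, where $\dot\mu(u)(b)=\mathbb E_b[uY]$.

**Theorem 4 (Optimality at Every Confidence Level).** Let $P_0$ satisfy Assumption 2 and have equal arm means. Let $d$ have a unique largest coordinate. Let $(\alpha,t_0,J)$ vary with $J\to\infty$ and $L/(L+\log J)\to\beta\in[0,1]$, and put $s_j=2^{-j}t_0^{-1/2}$.

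For each $\varepsilon>0$ there is a direction $u$ at $P_0$, depending only on $(P_0,d,\beta,\varepsilon)$, with $\dot\mu(u)\in d+\mathbb R\mathbf 1$ and the following property. For any algorithms that are $\alpha$-correct on $\mathcal N(P_0)$, the instances $P_j=P_0[s_ju]$ satisfy
$$\mathbb E_{P_j}\tau\ge(1-\varepsilon)\,\kappa_\alpha\,T(P_j,\alpha,t_0)$$
for all but $o(J)$ of the indices $j\in\{1,\dots,J\}$.

The instances $P_j$ with $j\ge\sqrt J$ form regular sequences with $t_0\Delta^2\to0$. When $t_0/L\to\infty$, the algorithm of Remark 1 with slowly vanishing $\eta$ is $\alpha$-correct on $\mathcal N(P_0)$ and attains this bound.

Finally, a quantitative form of the contamination argument of Glynn and Juneja (2015) shows that Theorem 1 has the right dependence on $M$ and $\alpha$.

**Theorem 5 (Necessary Burn-In).** For each $C_0\ge1$ there are $c,M_0>0$, depending only on $C_0$ and $K$, with the following property. For each $M\ge M_0$ there is an instance $P$ with outcomes in $\{-1,1\}$ such that, if an algorithm is $\alpha$-correct on all instances with $|Y|\le M$ and satisfies $\mathbb E_P\tau\le C_0(t_0+\Gamma_{\rm G}(P)L)$, then $t_0\ge cM^2L$.

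In particular, with $t_0=o(L)$, no algorithm combines the Gaussian constant with error $\alpha$ on all instances with $|Y|\le M$, once $M$ is large.

## 6 Conclusion and Future Directions

A burn-in of order $\log(1/\alpha)$ makes nonparametric error control exact, and under weak signals it is compatible with optimal sample complexity. The optimal constant is $\Gamma_{\rm arm}$ when $\log(1/\alpha)$ dominates, and $\kappa_\alpha\Gamma_{\rm tie}$ when the iterated logarithm dominates. Several questions remain.

- **Practical Constants.** We have not optimized the factor $3000\,\eta^{-8}$, and the algorithm discards its pilot data.
- **Widely Separated Gaps.** We do not prove that the term $\ell(D^2/\Delta^2)$ is necessary. It is of lower order in Corollaries 1–3 and Theorem 4.
- **The Diffusion Regime.** Theorem 2 does not cover fixed $\alpha$ with $\Lambda$ bounded.

## References

- Agrawal, S., Juneja, S., and Glynn, P. (2020). Optimal δ-correct best-arm selection for heavy-tailed distributions. *ALT*.
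- Armstrong, T. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.
- Aronow, P. M., Kallus, N., and Lopatto, P. (2026). A positive resolution of the gap-entropy conjecture. arXiv:2609.10529.
- Bibaut, A., Kallus, N., and Lindon, M. (2022). Near-optimal non-parametric sequential tests and confidence sequences with possibly dependent observations. arXiv:2212.14411.
- Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* 48.
- Chen, L., and Li, J. (2015). On the optimal sample complexity for best arm identification. arXiv:1511.03774.
- Chen, L., Li, J., and Qiao, M. (2017). Towards instance optimal bounds for best arm identification. *COLT*.
- Cho, B. M., and Kallus, N. (2026). Exploration in the limit. arXiv:2601.00084.
- Chugg, B., Gauthier, E., Jordan, M. I., Ramdas, A., and Waudby-Smith, I. (2026). Post-hoc large-sample statistical inference. arXiv:2603.08002.
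- Delyon, B. (2009). Exponential inequalities for sums of weakly dependent variables. *Electron. J. Probab.* 14.
- Fan, W., Hong, L. J., and Nelson, B. L. (2016). Indifference-zone-free selection of the best. *Oper. Res.* 64.
- Farrell, R. H. (1964). Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.* 35.
- Garivier, A., and Kaufmann, E. (2016). Optimal best arm identification with fixed confidence. *COLT*.
- Glynn, P., and Juneja, S. (2015). Selecting the best system and multi-armed bandits. arXiv:1507.04564.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA* 58.
- Jourdan, M., Degenne, R., and Kaufmann, E. (2023). Dealing with unknown variances in best-arm identification. *ALT*.
- Karnin, Z. (2016). Verification based solution for structured MAB problems. *NeurIPS*.
- Kato, M., and Ariu, K. (2021). The role of contextual information in best arm identification. arXiv:2106.14077.
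- Kaufmann, E., Cappé, O., and Garivier, A. (2016). On the complexity of best-arm identification in multi-armed bandit models. *JMLR* 17.
- Li, J., and Simchi-Levi, D. (2026). Semiparametric efficiency in sequential experiments: characterization and design via average propensity. arXiv:2606.31190.
- Robins, J. M., Rotnitzky, A., and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *JASA* 89.
- Sion, M. (1958). On general minimax theorems. *Pacific J. Math.* 8.
- Waudby-Smith, I., Arbour, D., Sinha, R., Kennedy, E. H., and Ramdas, A. (2024). Time-uniform central limit theory and asymptotic confidence sequences. *Ann. Statist.* 52.
- Waudby-Smith, I., Kennedy, E. H., and Ramdas, A. (2023). Distribution-uniform anytime-valid sequential inference. arXiv:2311.03343.
- Yao, J., Zhao, J., and Zhou, X. (2026). Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703.

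# Appendix

## A.1 Notation

We write $|w|$ for the Euclidean norm and $\mathrm{kl}$ for binary relative entropy. The symbols $\mathbb E_\pi$, $\|\cdot\|_\pi$ and $\mathrm{KL}_\pi$ denote expectation, $L_2$ norm and relative entropy for one observation $(X,A,Y)$ drawn under $\pi$. For $\gamma\in(0,1)$, let $\pi^\gamma=(1-\gamma)\pi+\gamma/K$ and $\Pi_\gamma=\{\pi:\pi\ge\gamma/K\}$.

Along a regular sequence, $c$ and $C$ are positive constants that depend only on $K$ and the bounds in (R1)–(R2). For $\pi\in\Pi$ we have
$$\Sigma_P(\pi)\succeq cI,\qquad\Sigma_P(\pi^\gamma)\preceq\Sigma_P(\pi)/(1-\gamma),\qquad\Sigma_P(\pi^\gamma)\preceq(C/\gamma)I.$$
Consequently,
$$I^P_i(\pi^\gamma)\ge(1-\gamma)I^P_i(\pi),\qquad I^P_{\rm arm}(\pi^\gamma)\ge c\gamma\Delta^2,\qquad I^P_{\rm tie}(\pi^\gamma)\ge c\gamma D^2.\tag{4}$$
Also $I^P_{\rm arm}(\pi)\le C\Delta^2$, $I^P_{\rm tie}(\pi)\le CD^2$ and $D\le C$. Finally,
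$$I_{\rm tie}(m,\Sigma)=\tfrac12\min_{z\in\mathbb R}\|m-z\mathbf 1\|^2_{\Sigma^{-1}}.\tag{5}$$
Here "$\le$" is Cauchy–Schwarz. For the minimizing $z$, the vector $w=\Sigma^{-1}(m-z\mathbf 1)$ is orthogonal to $\mathbf 1$ and gives equality.

## A.2 Proofs

### A.2.1 Preliminary Lemmas

**Lemma 4 (Score Covariance).** The score has mean $\mu$ and covariance (2), and
$$\Sigma_P(\pi)\preceq\Sigma_P(f,\pi)\preceq\Sigma_P(\pi)+\operatorname{diag}\big(\mathbb E[(f_b-g_b)^2/\pi_b]\big).$$

*Proof.* The mean and (2) follow by conditioning on $X$. Substituting $\mathbb E_b[(Y-f_b)^2\mid X]=v(X,b)+(f_b-g_b)^2$ gives
$$\|w\|^2_{\Sigma_P(f,\pi)}-\|w\|^2_{\Sigma_P(\pi)}=\sum_bw(b)^2\,\mathbb E\frac{(f_b-g_b)^2}{\pi_b}-\mathbb E\big(w^\top(f-g)\big)^2.$$
The right side is nonnegative by Cauchy–Schwarz, since $\sum_b\pi_b=1$. ∎

**Lemma 5 (Truncation).** Let $\bar\xi$ average a function $\xi$ of $n$ i.i.d. observations, drawn from one arm or under one policy. If $|\xi|\le R(1+Y^2)$, then for every $M\ge1$,
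$$\mathbb E|\bar\xi-\mathbb E\xi|\le2RM^2/\sqrt n+4KR\,h_P(M).$$

*Proof.* The part $\xi\mathbf 1\{|Y|\le M\}$ has standard deviation at most $2RM^2$. The remaining part has $L_1$ norm at most $2KR\,h_P(M)$. ∎

**Lemma 6 (Change of Measure).** Suppose $0<\mathbb E_P\tau<\infty$ and $\gamma\in(0,1)$. There is $\pi\in\Pi_\gamma$ such that
$$\mathbb E_P\tau\cdot\mathrm{KL}_\pi(P,Q)\ge(1-\gamma)\,\mathrm{kl}\big(P(E),Q(E)\big)$$
for every event $E\subseteq\{\tau<\infty\}$ determined at time $\tau$, and every $Q$ for which each $\log(dP^b/dQ^b)$ exists and is bounded $P^b$-almost surely.

*Proof.* Let $\pi_t$ be the policy used at time $t$, and put
$$\bar\pi(x,b)=\mathbb E_P\Big[\sum_{t\le\tau}\pi_t(x,b)\Big]\Big/\mathbb E_P\tau.$$
The log-likelihood ratio $Z_t$ of the first $t$ observations has bounded increments. Both $\{\tau\ge t\}$ and $\pi_t$ are determined before $X_t$ is drawn. Hence $\mathbb E_PZ_\tau=\mathbb E_P\tau\cdot\mathrm{KL}_{\bar\pi}(P,Q)$.

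For $F\in\{E,E^c\}$ we have $Q(F)\ge\mathbb E_P[e^{-Z_\tau}\mathbf 1_F]$. Jensen's inequality on each of these events gives $\mathbb E_PZ_\tau\ge\mathrm{kl}(P(E),Q(E))$. Since $\mathrm{KL}_\pi$ is nonnegative and affine in $\pi$, the policy $\pi=\bar\pi^\gamma$ works. ∎

**Lemma 7 (Least Favorable Directions).** Assume (R1)–(R2) and fix $\gamma\in(0,1)$. There is $C_\gamma$ such that, for every instance in the sequence, every $\pi\in\Pi_\gamma$ and every $\delta\in\mathbb R^K$, some direction $u$ satisfies
$$\dot\mu(u)=\delta,\qquad\|u\|_\infty\le C_\gamma|\delta|,\qquad\|u\|_\pi^2\le(1+\gamma)\,\delta^\top\Sigma_P(\pi)^{-1}\delta.$$
Moreover, for any direction with $\|u\|_\infty\le1/2$ and any policy, both $\mathrm{KL}_\pi(P,P[u])$ and $\mathrm{KL}_\pi(P[u],P)$ equal $\tfrac12\|u\|_\pi^2\,(1+O(\|u\|_\infty))$.

*Proof.* Let $\psi=\phi-\mu$ with $f=g$, so that $\mathbb E_\pi\psi\psi^\top=\Sigma_P(\pi)$. For any direction $u$,
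$$\mathbb E_\pi[\psi(b)u]=\mathbb E[g_b\bar u]+\mathbb E_b[(Y-g_b)u]=\dot\mu(u)(b).$$
Define $\psi_M$ in the same way for the outcome clipped to $[-M,M]$. Its coordinates are directions bounded by $CM/\gamma$. Since $\psi$ is linear in the outcome, $\mathbb E_\pi|\psi-\psi_M|^2\le Ch_P(M)/\gamma$.

Therefore $\mathbb E_\pi\psi\psi_M^\top$ and $\mathbb E_\pi\psi_M\psi_M^\top$ converge to $\Sigma_P(\pi)$ as $M\to\infty$, uniformly in the instance and in $\pi\in\Pi_\gamma$. The eigenvalues of $\Sigma_P(\pi)$ lie in $[c,C/\gamma]$. For a large fixed $M$, the direction $u=\psi_M^\top(\mathbb E_\pi\psi\psi_M^\top)^{-1}\delta$ has the three stated properties.

The last claim follows from $\mathbb E_\pi u=0$ and Taylor expansion of $u-\log(1+u)$ and $(1+u)\log(1+u)-u$. ∎

### A.2.2 Proof of Lemma 1

By homogeneity, take $|w|=1$. Let $Z_i=w^\top\phi_i$, with variance $V$ and sample variance $\hat s^2=w^\top\hat Sw$. Put $\bar V=\|w\|_W^2\ge\eta$ and $y=r(w,x)$. On the event in question, $\hat s^2\le\bar V$ and $\bar Z-\mathbb EZ\ge y$. The condition on $N$ gives $y^2\le\eta\bar V$.

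**Case (i): $V\le(1+\eta)\bar V$.** The function $\log(1+z+z^2/3)-z+z^2/6$ vanishes at zero and has derivative $z^3/(9+9z+3z^2)$, so it is nonnegative. Let $F(z)=z-z^2/6$ for $z\le3$, and $F(z)=3/2$ for $z>3$. Then $F$ is nondecreasing and
$$z-z^2/6\le F(z)\le\log(1+z+z^2/3).$$
For $\lambda>0$, the sum $S=\sum_iF(\lambda(Z_i-\mathbb EZ))$ thus satisfies $\mathbb Ee^S\le e^{N\lambda^2V/3}$. On our event, monotonicity gives
$$S\ge\sum_iF\big(\lambda(Z_i-\bar Z+y)\big)\ge N\lambda y-N\lambda^2(\bar V+y^2)/6.$$
Since $\bar V+y^2+2V\le3(1+\eta)\bar V$, Markov's inequality bounds the probability by
$$\exp\{-N\lambda y+N\lambda^2(1+\eta)\bar V/2\}.$$
At $\lambda=y/((1+\eta)\bar V)$ this equals $e^{-(1+\eta)x}$.

**Case (ii): $V>(1+\eta)\bar V$.** We show that $\hat s^2\le\bar V$ is itself unlikely. Write $Z=Z'+Z''$, where
$$Z''=w(A)\,Y\mathbf 1\{|Y|>M\}/\pi(X,A).$$
Using $K\le1/\eta$ and $V\ge\eta$, we get
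$$|Z'|\le R:=3M/\eta^2,\qquad\mathbb E(Z'')^2\le h_P(M)/\eta\le\eta^2V/64.$$
Let $q=\min\{(Z_1-Z_2)^2/2,\ 2R^2\}$. Clipping $(Z_1-Z_2)/\sqrt2$ at $\pm\sqrt2R$ changes it by at most $|Z_1''-Z_2''|/\sqrt2$. The triangle inequality in $L_2$ gives
$$\mathbb Eq\ge V(1-\eta/8)^2\ge V(1-\eta/4).$$
Also $\mathbb Eq^2\le2R^2V$. The U-statistic $U$ with kernel $q$ is at most $\hat s^2$. On our event,
$$U\le V/(1+\eta)\le V(1-2\eta/3)\le\mathbb Eq-\eta V/3.$$

Because $q\ge0$, we have $\mathbb Ee^{-\lambda(q-\mathbb Eq)}\le e^{\lambda^2\mathbb Eq^2/2}$ for $\lambda>0$. The statistic $U$ is an average, over permutations, of means of $\lfloor N/2\rfloor$ independent copies of $q$. Jensen's inequality and Chernoff's bound give
$$P\big(U\le\mathbb Eq-\eta V/3\big)\le\exp\Big\{-\frac{\lfloor N/2\rfloor\,\eta^2V}{36R^2}\Big\}\le\exp\Big\{-\frac{N\eta^7}{972M^2}\Big\}\le e^{-x}.\qquad∎$$

### A.2.3 Proof of Theorem 1

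Every plan has $N\ge t_0$, so $\tau\ge t_0$. We have $\log(10/\eta)\le1.5/\eta$, $\ell(2^k)\le2^k/e$, $2^k\le N/(\eta t_0)$ and $L\ge1$. Hence
$$1\le x_{\rm arm}\le x_{\rm tie}\le3LN/(\eta t_0).$$
The assumption on $t_0$ therefore makes Lemma 1 applicable at both thresholds. Condition on the past and on the plan for round $k$, and consider three cases.

**Case (i): $B_kD^2\le\eta^4$.** Since $w_0\perp\mathbf 1$,
$$|w_0^\top\mu|\le\sqrt K\,D\le\eta^{3/2}B_k^{-1/2}\le\eta\,r(w_0,x_{\rm tie}).$$
Thus (C3) implies $w_0^\top(\bar\phi-\mu)\ge r(w_0,x_{\rm tie})$. The round stops with probability at most $e^{-x_{\rm tie}}$.

**Case (ii): $D>\bar D$.** Let $a$ be a best arm and $b$ a worst arm. Check (C4) implies $(e_b-e_a)^\top(\bar\phi-\mu)\ge r(e_b-e_a,x_{\rm tie})$. The same bound follows.

**Case (iii): $B_kD^2>\eta^4$ and $D\le\bar D$.** Suppose $\hat a$ is suboptimal, and let $a$ be a best arm. Check (C2) implies $(e_{\hat a}-e_a)^\top(\bar\phi-\mu)\ge r(e_{\hat a}-e_a,x_{\rm arm})$. The round errs with probability at most $e^{-x_{\rm arm}}$.

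Let $\omega(y)=(\log(e+y))^{-1-\eta}$. In all cases, the probability of an error in round $k$ is at most
$$\frac{\alpha\eta}{10}\Big[\omega(2^k)+\mathbf 1\{B_kD^2>\eta^4\}\,\omega(B_kD^2)\Big].$$
Now
$$\sum_{k\ge0}\omega(2^k)\le2+\sum_{k\ge2}(k\log2)^{-1-\eta}\le3/\eta.$$
At most $4\log_2(1/\eta)+1\le4/\eta$ rounds have $\eta^4<B_kD^2<1$. The rounds with $B_kD^2\ge1$ contribute at most $3/\eta$ to the sum of $\omega(B_kD^2)$. The total error is at most $(\alpha\eta/10)(10/\eta)=\alpha$. ∎

### A.2.4 Proof of Lemma 2

Clearly $I_{\rm tie}\ge I_{\rm arm}$. For a policy that ignores the context, Cauchy–Schwarz gives $\operatorname{Var}(w^\top g)\le\sum_bw(b)^2\operatorname{Var}(g_b)/\pi(b)$. Thus $\Sigma_P(\pi)\preceq\operatorname{diag}(\sigma^2/\pi)$, and $\Gamma_{\rm arm}\le\Gamma_{\rm G}$.

For the second claim, fix $\Sigma=\Sigma_P(\pi)$ and put $\rho=\sqrt{2I_{\rm arm}(\mu,\Sigma)}$. It suffices to show that
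$$\min_{a\ne a^*}\max_{w\in\mathcal W_a}\frac{w^\top\mu}{\|w\|_\Sigma}=\rho.$$
The choice $w_a=e_{a^*}-e_a$ gives "$\ge$". Conversely, let $a$ attain $I_{\rm arm}$ and put $m=\mu-\Delta_a\Sigma w_a/\|w_a\|_\Sigma^2$. Then $\|\mu-m\|_{\Sigma^{-1}}=\rho$ and $m(a)=m(a^*)$. For each $b\ne a^*$, we have $w_b^\top m\ge\Delta_b-\rho\|w_b\|_\Sigma\ge0$. So $a$ maximizes $m$, and every $w\in\mathcal W_a$ satisfies $w^\top\mu\le w^\top(\mu-m)\le\rho\|w\|_\Sigma$.

Without contexts, (5) and the minimax theorem give
$$\Gamma_{\rm tie}^{-1}=\sup_\pi\min_z\sum_b\pi(b)\frac{(\mu(b)-z)^2}{2\sigma^2(b)}=\min_z\max_b\frac{(\mu(b)-z)^2}{2\sigma^2(b)}.$$
The intervals $[\mu(b)-t\sigma(b),\,\mu(b)+t\sigma(b)]$ share a point exactly when they meet pairwise. This happens exactly when $t\ge\max_{a,b}|\mu(a)-\mu(b)|/(\sigma(a)+\sigma(b))$, which gives the formula. ∎

### A.2.5 Proof of Lemma 3

Fix all parameters and let $k\to\infty$. The pilot estimate of (2) depends on finitely many empirical moments, which converge in probability. With probability tending to one,
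$$\Sigma_P(f,\pi)+\tfrac\eta2I\preceq W(\pi)\preceq C'I\quad\text{for all }\pi\in\Pi_{\mathcal C},$$
where $C'$ does not depend on $k$.

The thresholds are $O(\log k)$. Hence, with probability tending to one, $N=\lceil\eta B_k\rceil$, the candidate is $a^*$, and $w_0^\top\hat\mu$ is bounded away from zero. All radii tend to zero in probability, and $\bar D\to D/\eta>D$. By Lemma 5, $\bar\phi-\mu$ and $\hat S-\Sigma_P(f,\pi)$ tend to zero in probability, uniformly over plans.

So round $k$, if reached, stops with probability tending to one. This gives $\tau<\infty$ almost surely. ∎

### A.2.6 Proof of Theorem 2

Call a quantity *negligible* if it is $o(\eta^p)$ for every $p$. Call round $k$ *late* if $B_k\ge\eta\bar T$. Each pilot or verification sample in a late round has size at least $\eta^2\bar T=\eta^2\Lambda/\Delta^2\ge c\eta^2\Lambda$. All $o(1)$ terms below are deterministic and uniform over late rounds.

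**Step 1: The pilot is accurate.** Let $G_k$ be the event that $|\hat\mu-\mu|\le\eta^3\Delta$ and that every cell moment
$$\mathbb E_b[Y^j\mathbf 1\{X\in H\}],\qquad b\in[K],\ H\in\mathcal C,\ j\in\{0,1,2\},$$
is estimated to within $\eta^7$. By Chebyshev's inequality, the first requirement fails with probability at most $C/(\eta^8\Lambda)$. There are at most $3K/\eta$ cell moments. Lemma 5 with $M=\Lambda^{1/8}$, Markov's inequality and (3) show that $P(G_k^c)$ is negligible.

Work on $G_k$. The function $f(\cdot,b)$ minimizes the empirical squared error among cellwise constant functions bounded by $1/\eta$. On this class, empirical and true risks differ by $O(\eta^4)$. The clipped version of $\mathbb E[g_b\mid\mathcal C]$ belongs to the class. By Jensen's inequality, its $L_2$ distance from $g_b$ is at most
$$\|g_b-\mathbb E[g_b\mid\mathcal C]\|_{L_2}+h_P(1/\eta)^{1/2}=o(1).$$
Therefore $\|f_b-g_b\|_{L_2}=o(1)$.

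Each expectation in (2) combines at most $3/\eta$ cell moments with coefficients $O(\eta^{-3})$. The pilot estimate of (2) thus has error $O(\eta^3)$, uniformly over $\Pi_{\mathcal C}$. Projection does not increase the Frobenius error. With Lemma 4, this gives
$$\Sigma_P(f,\pi)+\tfrac\eta2I\preceq W(\pi)\preceq\Sigma_P(\pi)+\Big(2\eta+\frac{o(1)}{\min\pi}\Big)I,\qquad cI\preceq W(\pi)\preceq\frac C\eta I.\tag{6}$$

**Step 2: The plan is nearly optimal.** Fix $\gamma\in(0,1)$, and choose $\pi\in\Pi$ with $\max_iL_i/I_i^P(\pi)\le(1+\gamma)T$. Let $\tilde\pi=\mathbb E[\pi^\gamma\mid\mathcal C]$, taken to be uniform on null cells. Eventually $\tilde\pi\in\Pi_{\mathcal C}$. With $\bar v=\mathbb E[v\mid\mathcal C]$, Jensen's inequality gives, for each arm,
$$\mathbb E\frac v{\tilde\pi}=\mathbb E\frac{\bar v}{\tilde\pi}\le\mathbb E\frac{\bar v}{\pi^\gamma}\le\mathbb E\frac v{\pi^\gamma}+\frac K\gamma\|v-\bar v\|_{L_1}.$$
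By (R3) and (6), $W(\tilde\pi)\preceq(1+o(1))\Sigma_P(\pi^\gamma)$. Replacing $\mu$ by $\hat\mu$ changes each $\sqrt{I_i}$ by at most $C\eta^3\Delta$. Using (4), we obtain
$$I_i(\hat\mu,W(\tilde\pi))\ge(1-o(1))\,I_i^P(\pi^\gamma).$$

Next, $\ell(yz)\le\ell(y)+\ell(z)+\log2$ and $\ell(z)\le\sqrt z$. We also have $\bar D\le2D/\eta$ and $B_kD^2\ge B_k\Delta^2\ge\eta\Lambda\ge1$. Hence
$$x_{\rm tie}\le(1+\eta)L_{\rm tie}+\frac C\eta\sqrt{B_kD^2},\qquad x_{\rm arm}\le(1+\eta)L_{\rm arm}+\frac C\eta\sqrt{B_k\Delta^2}.$$
Combining these bounds with (4),
$$\hat T(\tilde\pi)\le(1+o(1))\frac{1+\gamma}{1-\gamma}\,T+\frac{CB_k}{\gamma\eta\sqrt{\eta\Lambda}}.$$
The last term is $o(\eta B_k)$ by (3). Since $\gamma$ is arbitrary and $\bar T\to\infty$, on $G_k$ we have
$$N\le(1+o(1))\bar T+\eta B_k.\tag{7}$$

**Step 3: Verification succeeds.** Condition on a pilot in $G_k$ for which the round is not skipped. Outside an event of negligible probability,
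$$|\bar\phi-\mu|\le\eta^3\Delta,\qquad\|\hat S-\Sigma_P(f,\pi)\|_{\rm op}\le\eta/2.$$
The first bound follows from (6) and Chebyshev's inequality, with failure probability at most $C/(\eta^9\Lambda)$. The second follows from the first and Lemma 5, applied to $\phi(a)\phi(b)$ with $R=C\eta^{-4}$ and $M=\Lambda^{1/8}$. By (6), check (C1) then passes.

The choice of $N$ ensures
$$\hat\mu(\hat a)-\hat\mu(b)\ge(1+\eta)^2r(e_{\hat a}-e_b,x_{\rm arm}),\qquad w_0^\top\hat\mu\ge(1+\eta)^2r(w_0,x_{\rm tie}).$$
The first left side is at least $\Delta/2$. The second equals $\|w_0\|_W\sqrt{2I_{\rm tie}(\hat\mu,W)}$, which is at least $c\sqrt\eta\,D$ by (6). Replacing $\hat\mu$ by $\bar\phi$ changes each by at most $3\eta^3\Delta$, a relative change of $o(\eta)$. So (C2) and (C3) pass.

Finally, (6) gives
$$r(e_a-e_b,x_{\rm tie})\le C\eta^{-1/2}r(w_0,x_{\rm tie})\le C\eta^{-1/2}\hat D.$$
The left side of (C4) is thus at most $(2+C\eta^{-1/2})\hat D\le\hat D/\eta$, and (C4) passes.

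**Step 4: Summing the costs.** Call a late round *good* if $G_k$ holds and the round either is skipped or stops. By Steps 1 and 3, a late round fails to be good with conditional probability at most a negligible $\zeta$.

Let $k_1$ be the first round with $B_k\ge2\bar T$. Since $B_0\le\bar T$, we have $B_{k_1}<4\bar T$. By (7), a good round with $k\ge k_1$ is not skipped, so it stops. Every round costs at most $(K+1)B_k$ samples. The total cost has four parts.

- Rounds that are not late cost at most $2(K+1)\eta\bar T$ in total.
- There are $O(\log(1/\eta))$ late rounds up to $k_1$. Their pilots cost $O(\eta\bar T+\log(1/\eta))=o(\bar T)$.
- With probability $1-o(1)$, all of these rounds that are run are good. Then at most one verification takes place among them, and by (7) it costs at most $(1+o(1))\bar T$. Otherwise their verifications cost at most $8\bar T$.
- For $j\ge1$, round $k_1+j$ is reached with probability at most $\zeta^j$. These rounds cost at most $4(K+1)\bar T\sum_{j\ge1}(2\zeta)^j=o(\bar T)$ in expectation.

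Adding the four parts proves the bound in expectation. The event in the third part proves the bound in probability. ∎

### A.2.7 Proofs of Corollaries 1–3 and Remark 1

**Corollary 1.** Since $I_{\rm tie}\ge I_{\rm arm}$,
$$T\le\Gamma_{\rm arm}\max\{L_{\rm arm},L_{\rm tie}\}.\tag{8}$$
For fixed $P$, the right side is $\Gamma_{\rm arm}(L+O(1))$, and $\Lambda\ge cL$. A finite $(2+\delta)$-th moment gives $h_P(M)=O(M^{-\delta})$, so $\eta=1/\log L$ satisfies (3). Apply Theorem 2 and Lemma 2.

**Corollary 2.** Some $M=O(\eta^{-4/\delta})$ satisfies $h_Q(M)\le\eta^4/64$ throughout $\mathcal N(P)$. Then $\eta^{-8}M^2$ is at most polylogarithmic in $t_0/L$, so Theorem 1 eventually applies. Lemma 3 gives termination. Condition (3) holds as in Corollary 1.

Under the additional hypotheses, (8) gives $\bar T\le(1+o(1))\Gamma_{\rm arm}L$. Also $t_0/L\le\Gamma_{\rm arm}\le C/\Delta^2$ forces $\Delta\to0$. Theorem 2 gives the upper bound and Theorem 3 the lower bound.

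**Corollary 3.** Take a policy $\pi$ that nearly attains $\Gamma_{\rm tie}$, and use $\pi^\gamma$ in the definition of $T$. By (4), the arm term is $O(s^{-2}/\gamma)$, while $\Gamma_{\rm tie}$ is of order $s^{-2}$. Hence, uniformly in $t_0$,
$$T\le(1+o(1))\,\Gamma_{\rm tie}\log\log(1/s).$$
Take $\eta_\nu\to0$, and choose $t_{0,\nu}$ by Theorem 1 to give correctness for all small $s$. Suppose the claimed bound fails for every $\nu$. Then we can choose $s_\nu\to0$ at which the ratio exceeds $1+\varepsilon$, so rapidly that (3) holds and $t_{0,\nu}\le T$. This contradicts Theorem 2.

**Remark 1.** By (4), for each $\gamma\in(0,1)$,
$$T(P,\eta\alpha,t_0)\le\frac{T(P,\alpha,t_0)}{1-\gamma}+\frac{C\log(1/\eta)}{\gamma\Delta^2}.$$
The last term is $o(\bar T)$ by (3). Algorithm 1 is run with probability at most $\kappa_\alpha+\eta$, and $\kappa_\alpha\ge1/3$. Apply Theorem 2 at level $\eta\alpha$. ∎

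### A.2.8 Proof of Theorem 3

We may assume $\mathbb E_P\tau<\infty$. Fix $\gamma\in(0,1)$, take $\pi$ from Lemma 6, and put $\Sigma=\Sigma_P(\pi)$. Let $a$ attain $I^P_{\rm arm}(\pi)$, and set
$$w=e_{a^*}-e_a,\qquad\delta=-(1+\gamma)\Delta_a\,\Sigma w/\|w\|_\Sigma^2.$$
Then $\delta^\top\Sigma^{-1}\delta=2(1+\gamma)^2I^P_{\rm arm}(\pi)\le C\Delta^2$, so $|\delta|\to0$.

Let $u$ be the direction given by Lemma 7. Eventually $Q=P[u]$ lies in $\mathcal N(P)$. Under $Q$, arm $a$ is strictly better than $a^*$. The event $\{\tau<\infty,\hat a=a^*\}$ has probability at least $1-\alpha$ under $P$ and at most $\alpha$ under $Q$. Since $\mathrm{kl}(1-\alpha,\alpha)\sim L$, Lemmas 6 and 7 give
$$\mathbb E_P\tau\cdot I^P_{\rm arm}(\pi)\ge(1-o(1))\frac{1-\gamma}{(1+\gamma)^3}\,L.\tag{9}$$
Use $I^P_{\rm arm}(\pi)\le1/\Gamma_{\rm arm}$ and let $\gamma\to0$. ∎

### A.2.9 Proof of Theorem 4

Write $I_i(\pi)=I_i(d,\Sigma_{P_0}(\pi))$ and $\bar L=L+\log J$. Define
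$$T_\beta=\inf_{\pi\in\Pi}\max\{\beta/I_{\rm arm}(\pi),\ 1/I_{\rm tie}(\pi)\}\in(0,\infty).$$
Fix a small $\gamma>0$.

**Step 1: Choosing the direction.** Let
$$\mathcal K=\{\pi\in\Pi_\gamma:\ I_{\rm arm}(\pi)\ge(1+\gamma)\beta/T_\beta\}.$$
On $\mathcal K$ we have $\beta/I_{\rm arm}(\pi)<T_\beta$, and hence $I_{\rm tie}(\pi)\le1/T_\beta$. The maps $\pi\mapsto\mathbb E[v(X,b)/\pi(X,b)]$ are convex on $\Pi_\gamma$, and they are $L_2$-continuous by dominated convergence. So $\mathcal K$ is convex, closed and bounded in $L_2$, and therefore weakly compact.

Let $\mathcal U$ be the convex set of directions at $P_0$ with $\dot\mu(u)\in d+\mathbb R\mathbf 1$. By (5) and Lemma 7,
$$\inf_{u\in\mathcal U}\tfrac12\|u\|_\pi^2\le(1+\gamma)/T_\beta\quad\text{for each }\pi\in\mathcal K.$$
The function $\|u\|_\pi^2$ is linear and weakly continuous in $\pi$. It is convex and sup-norm continuous in $u$. Sion's (1958) theorem allows supremum and infimum to be exchanged for a separately continuous concave–convex function on convex sets, one of which is compact. It yields a single $u\in\mathcal U$ with
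$$\tfrac12\|u\|_\pi^2\le(1+2\gamma)/T_\beta\quad\text{for all }\pi\in\mathcal K.\tag{10}$$
If $\mathcal K$ is empty, take any $u\in\mathcal U$.

**Step 2: The complexity of $P_j$.** Discard the indices $j<\sqrt J$. Then $s_j\to0$ uniformly, and all estimates below are uniform in $j$.

The context law and the conditional outcome laws of $P_j$ have densities $1+O(s_j)$ relative to those of $P_0$. Thus $v$ changes by a factor $1+O(s_j)$, and $g$ changes by $O(s_j)\sqrt v$. These instances therefore form regular sequences. Moreover, $I_i^{P_j}(\pi)=(1+o(1))s_j^2I_i(\pi)$, uniformly over policies with any fixed positive lower bound.

For $P_j$ we have $L_{\rm arm}=(\beta+o(1))\bar L$ and $L_{\rm tie}\le\bar L+O(1)$. Hence
$$T(P_j,\alpha,t_0)\le(1+o(1))\,\bar LT_\beta/s_j^2.\tag{11}$$
It remains to treat the indices with $\mathbb E_{P_j}\tau\le\bar LT_\beta/s_j^2$.

**Step 3: Stopping under the tie.** For each arm $a$, Lemma 7 gives a direction $u_a$ with $\dot\mu(u_a)=e_a$. For small $s>0$, arm $a$ is uniquely best under $P_0[su_a]$. So this instance gives probability at most $\alpha$ to $\{\tau\le n,\hat a\ne a\}$. Let $s\to0$, then $n\to\infty$, and sum over $a$. This gives
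$$P_0(\tau<\infty)\le\alpha K/(K-1)=1-\kappa_\alpha\le2\alpha.$$

Define the windows
$$E_j=\{1/(\bar Ls_j^2)<\tau\le\bar L^2/s_j^2\}.$$
By Markov's inequality, $P_j(\tau>\bar L^2/s_j^2)\le T_\beta/\bar L$. The laws of the first $\lfloor1/(\bar Ls_j^2)\rfloor$ observations under $P_j$ and $P_0$ have relative entropy $O(1/\bar L)$. By Pinsker's inequality, $P_j(\tau\le1/(\bar Ls_j^2))\le1-\kappa_\alpha+o(1)$. Hence $P_j(E_j)\ge\kappa_\alpha-o(1)$.

For large $\bar L$, each value of $\tau$ lies in at most $1+\log_4\bar L^3\le\bar L$ windows. So $\sum_jP_0(E_j)\le2\alpha\bar L$. Except for at most $J/\bar L=o(J)$ indices, we therefore have $P_0(E_j)\le2\alpha\bar L^2/J$. For the other indices, the inequality $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$ gives
$$\mathrm{kl}\big(P_j(E_j),P_0(E_j)\big)\ge(\kappa_\alpha-o(1))\,\bar L.\tag{12}$$

**Step 4: Conclusion.** Let $\pi_j\in\Pi_\gamma$ be the policy that Lemma 6 gives at $P_j$.

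If $\pi_j\in\mathcal K$, apply Lemma 6 with $Q=P_0$. Lemma 7, (10) and (12) give
$$\mathbb E_{P_j}\tau\ge(\kappa_\alpha-o(1))\,\frac{1-\gamma}{1+2\gamma}\cdot\frac{\bar LT_\beta}{s_j^2}.$$

If $\pi_j\notin\mathcal K$, then $\beta>0$, so $\alpha\to0$ and $L\sim\beta\bar L$. The alternative to $P_j$ used in (9) has density $1+o(1)$ relative to $P_0$, so it lies in $\mathcal N(P_0)$. Thus (9) applies and gives
$$\mathbb E_{P_j}\tau\ge(1-o(1))\,\frac{1-\gamma}{(1+\gamma)^4}\cdot\frac{\bar LT_\beta}{s_j^2}.$$

Since $1/3\le\kappa_\alpha\le1$, the theorem follows from (11) once $\gamma$ is small relative to $\varepsilon$. ∎

### A.2.10 Proof of Theorem 5

Put $R=160KC_0$ and $M_0=2R$. Let $P$ have outcomes in $\{-1,1\}$, independent of the context, with mean vector $(R/M,0,\dots,0)$. Uniform sampling shows that $\Gamma_{\rm G}(P)\le4KM^2/R^2$.

Obtain $Q$ by replacing the outcome of arm 2 with the value $M$, with probability $p=2R/M^2\le1/2$. Arm 2 is uniquely best under $Q$. For every policy, $\mathrm{KL}_\pi(P,Q)\le-\log(1-p)\le2p$. For $\alpha\le1/3$ we have $\mathrm{kl}(1-\alpha,\alpha)\ge L/5$. Lemma 6 with $\gamma\to0$ gives
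$$\mathbb E_P\tau\ge\frac L{10p}=\frac{M^2L}{20R}.$$
Since $C_0\Gamma_{\rm G}(P)L\le M^2L/(40R)$, the assumed upper bound forces $t_0\ge M^2L/(40RC_0)$. ∎
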